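# How Many Confidence Levels Does Truthful Elicitation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the error model of Zohar and Rosenschein, an expert holds one of $n$ answers and a private confidence rating in $[0,1]$, and is paid according to a verifier with $m$ outcomes. A buyer who wants only the answer may still have to ask about confidence in order to hear the truth. We ask how fine the confidence scale must be. We assume that the expert is risk-neutral, that payments are unrestricted, and that different answers never induce the same belief, which is necessary for strict truthfulness.

With two outcomes, one level per answer suffices. With three outcomes one level may fail, but 258 always suffice, however large $n$ is. With four or more outcomes, the worst case requires $\Theta(n)$ levels.

The constant bound rests on a geometric result. Disjoint plane segments in general position admit a recursive convex partition of linear size if three-way cuts are allowed, whereas the tight bound for binary partitions is $\Theta(n\log n/\log\log n)$. We also deduce that disjoint plane segments have a conforming weighted Delaunay triangulation of linear size.

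## 1 Introduction

An expert opinion usually comes with a qualifier. Referees rate their own confidence, and physicians call a diagnosis possible or probable. These scales have a handful of levels, although confidence varies continuously. When the expert is paid for results, rounding has a strategic effect: if no level of the true answer fits his belief, some level of a false answer may pay better.

### 1.1 An Example Scenario

Dana owns a pump, and hires Eli to report which of $n$ faults his instrument indicates. Later she sees only whether the pump keeps running, leaks, or seizes. The instrument sometimes makes systematic errors, and only Eli knows how likely it is to be working today.

Dana wants the reading and nothing else. As we shall see, offering one contract per reading may be unable to keep Eli honest. She can instead offer several contracts per reading, each suited to a range of confidence. Must their number grow with the list of possible faults?

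### 1.2 Confidence as a Product vs. Confidence as a Means

Zohar and Rosenschein [1, Section 6.1] treat confidence as additional information to be purchased. Their Proposition 7 assumes a scheme, with one payment vector per answer, that is truthful at every positive confidence. It then elicits the rating on a continuous scale. We study problems in which no such scheme need exist, so that the rating becomes a means of obtaining the answer itself.

### 1.3 Contribution

Let $L(n,m)$ be the worst-case number of levels per answer needed for strict truthfulness, over all problems in which different answers induce different beliefs. Payments are unrestricted. It is easy to see that $L(n,2)=1$. We prove the following.

1. For three outcomes and $n\ge3$, we have $2\le L(n,3)\le258$.
2. For $m\ge4$, we have $1+\lfloor n/4\rfloor^2/n\le L(n,m)\le2n-1$.
3. Disjoint plane segments in general position can be covered by recursive two-way and three-way convex cuts so that each segment meets at most 52 cuts.
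4. Disjoint plane segments, not all collinear, become unions of edges of a weighted Delaunay triangulation after at most 257 points are added to each.

### 1.4 Structure of the paper

Section 2 gives background. Section 3 defines the model and proves the general upper bound. Section 4 treats three outcomes and Section 5 treats four or more. Section 6 concludes. The main geometric lemma is proved in the two appendices.

## 2 Background

### 2.1 Related Work

Lambert and Shoham [2] showed that the multiple-choice questions that can be elicited correspond to power diagrams; see also [3]. Frongillo and Witkowski [4] used this geometry to characterize peer prediction mechanisms, and Borgwardt and Frongillo [5] showed how to test whether a given partition is a power diagram. These works decide whether a given set of reports can be made truthful. We bound the number of reports that must be added when it cannot. Shah and Zhou [6] design payments for confidence scales whose thresholds are prescribed.

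The closest technical work concerns binary space partitions, which recursively cut the plane by lines. For $n$ disjoint segments, Paterson and Yao [7] obtained $O(n\log n)$ fragments, and Tóth [8, 9] proved that the worst case is $\Theta(n\log n/\log\log n)$. Binary partitions therefore cannot give a constant number of fragments per segment.

We borrow two ideas from this literature. One is that a segment spanning a cell can be cut out at no cost [7]. The other is to follow the extensions of segments attached to a cell's boundary until they form a cycle [9, 10]. The additional step here is to break such cycles, and shorten the paths leading to them, with three-way cuts.

Our lower bound uses Chazelle's arrangement of lines near a hyperbolic paraboloid [11]. Unweighted conforming Delaunay triangulations can require quadratically many points [12], and Bishop [13] proved an $O(n^{2.5})$ upper bound for general plane straight-line graphs. We know of no earlier linear bound for the weighted version.

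### 2.2 Payments and Power Diagrams

The expected value of a payment vector is an affine function of the seller's belief, and every affine function on the probability simplex arises in this way. Finitely many affine functions divide space into the convex regions on which each is largest. This division is a *power diagram*.

Dually, assigning generic heights to points in the plane and projecting their lower convex hull gives a *weighted Delaunay*, or *regular*, triangulation [14].

## 3 The Confidence Scale Scenario

The answers form a set $X$ of size $n\ge2$, and the verifier takes values in a set $\Omega$ of size $m$. Following [1], there are two joint distributions: $p_{\omega,x}$ for correct information and $q_{\omega,x}$ for erroneous information. We assume that their rows $\vec p_x,\vec q_x$ are nonzero. A seller with answer $x$ and confidence $t\in[0,1]$ has a belief about $\Omega$ proportional to

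$$t\,\vec p_x+(1-t)\,\vec q_x .$$

The seller is risk-neutral. As in [1, Section 6.1], acquiring the information costs nothing.

### 3.1 The Requirements from the Mechanism

A *menu* is a finite set of payment vectors, called *items*, each labeled by an answer. The seller chooses an item, and its label is his report. The menu is *truthful* if, for every $x$ and $t$, all items of maximal expected payment are labeled $x$.

The items labeled $x$ are the *levels* of $x$. Each is optimal on an interval of values of $t$, possibly empty, so together they form a confidence scale.

### 3.2 A Geometric Interpretation

As $t$ varies, the belief traces a closed segment $P_x$ in the simplex, possibly a single point. If two of these segments meet, no menu is truthful. We therefore assume throughout that they are pairwise disjoint. Then $L(n,m)$ is the least $L$ such that every such problem has a truthful menu with at most $L$ levels per answer.

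Any $n$ disjoint segments in $\mathbb R^{m-1}$ arise from some problem. Map them affinely and injectively into the simplex, and let $\vec p_x,\vec q_x$ be their endpoints divided by $n$. We may thus work with arbitrary disjoint segments and treat items as affine functions.

**Lemma 1.** *Disjoint closed intervals on a line have a truthful menu with one level each. In particular, $L(n,2)=1$.*

*Proof.* Number the intervals in order, and choose $\tau_j$ between intervals $j$ and $j+1$. Give interval $i$ the item $\sum_{j<i}(z-\tau_j)$, where $z$ is the coordinate on the line. □

The next observation underlies both of our lower bounds.

**Lemma 2.** *Let $A_1(\epsilon),\dots,A_k(\epsilon)$, $k\ge2$, be segments converging to $A_1,\dots,A_k$ as $\epsilon\to0$. Suppose that for arbitrarily small $\epsilon$ there are affine functions with $u_i>u_j$ on $A_i(\epsilon)$ for all $j\ne i$. Then there are affine functions, not all equal, with $u_i\ge u_j$ on $A_i$ for all $i,j$.*

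*Proof.* Subtract $u_1$ from every function, scale the vector of all coefficients to norm one, and pass to a convergent subsequence. □

**Example 1** (One level is not enough)**.** This is the familiar pinwheel obstruction to regularity; compare [14]. Orient the sides of a triangle cyclically, and extend each slightly beyond its initial vertex. The resulting segment $A_i$ ends at an interior point of $A_{i+1}$. Shorten it there by $\epsilon$ to obtain disjoint segments $A_i(\epsilon)$.

Suppose one level each sufficed for arbitrarily small $\epsilon$, and apply Lemma 2. The function $u_i-u_{i+1}$ is nonpositive on $A_{i+1}$ and nonnegative at one of its interior points. It therefore vanishes on the line of $A_{i+1}$. The three differences sum to zero, while the equations of a triangle's sides are linearly independent. So all three differences vanish, a contradiction. Hence $L(n,3)\ge2$ for $n\ge3$.

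### 3.3 Existence of Finite Scales

We build menus from smaller menus. Say that a set $A$ of beliefs *has cost at most $(N_x)_{x\in X}$* if every compact subset of $A\cap\bigcup_xP_x$ has a menu that is truthful on that subset and has at most $N_x$ levels for each $x$. A set that meets no segment has cost zero. The following lemma adapts the standard refinement of regular subdivisions by small perturbations [14].

**Lemma 3.** *Let $g_1,\dots,g_k$ be affine functions, and let $D_i$ be the set of points at which $i$ is the least index attaining their maximum. The cost of $A$ is at most the sum of the costs of the sets $A\cap D_i$.*

*Proof.* Fix a compact $Z\subseteq A\cap\bigcup_xP_x$. For $i=1,\dots,k$ in turn, we choose a menu $M_i$ and then raise $g_i$ by a positive constant.

At step $i$, let $V_i$ be the compact subset of $Z$ on which $g_i$ is currently maximal. Exactly the earlier functions have been raised, so $V_i\subseteq D_i$. Choose $M_i$ truthful on $V_i$, within the allowed cost. The set $U_i\subseteq Z$ on which $M_i$ is truthful is relatively open; take $U_i=\emptyset$ if $M_i$ is empty. Raise $g_i$ so little that the subset of $Z$ on which it is maximal stays inside $U_i$. Later steps only shrink that subset.

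By compactness, there is now a $\delta>0$ such that $z\in U_i$ whenever $z\in Z$ and $g_i(z)\ge\max_jg_j(z)-\delta$. Offer the items $\Lambda g_i+u$, for $u\in M_i$, each with the label of $u$. For large $\Lambda$, if such an item is optimal at $z\in Z$, then $z\in U_i$ and $u$ is optimal in $M_i$. Its label is therefore correct. □

**Proposition 1.** *For every $m\ge3$, $L(n,m)\le2n-1$.*

*Proof.* Choose a line containing each $P_x$. For each distinct chosen line $\ell$, choose an affine function $h_\ell$ that vanishes identically on $\ell$ and on no other chosen line.

Fix a small $\eta>0$ and apply Lemma 3 successively to the triples $(0,\,h_\ell-\eta,\,-h_\ell-\eta)$. The resulting regions record, for each $\ell$, whether $|h_\ell|\le\eta$, $h_\ell>\eta$, or $h_\ell<-\eta$. Along $P_x$, this record changes at most twice for each other line. So $P_x$ meets at most $2n-1$ regions.

It remains to show that a region costs one level for each segment meeting it. If these segments all have the same chosen line, use Lemma 1. Otherwise, each meets the region only where $|h_\ell|\le\eta$ for some line $\ell$ other than its own, hence in a set of diameter $O(\eta)$. Choose a point $a_x$ in each such set, and offer the quadratic scores $2a_x\cdot z-\|a_x\|^2$. These select the nearest $a_x$, which is truthful for small $\eta$. □

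## 4 Verifiers with Three Outcomes

Beliefs now lie in a plane. We first construct a recursive partition that meets each segment a bounded number of times, and then convert it into payments.

### 4.1 Partitions with Three-Way Cuts

A *cell* is a bounded open convex polygon. A *line cut* of a cell is its intersection with a line. A *fork* is its intersection with three rays from one of its points, where the three angles between consecutive rays are less than $\pi$. Making a cut replaces that cell by the components of the remainder.

Segments of positive length are in *general position* if none is vertical, no two are parallel, no three of their lines are concurrent, and no line of one contains an endpoint of another.

**Proposition 2.** *Let finitely many disjoint segments in general position lie in a cell. There is a finite sequence of line cuts and forks after which no cell meets a segment. Each segment meets at most 52 of the cuts, of which at most 17 are forks.*

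A *piece* is a nonempty intersection of a segment with a cell. It is *loose*, *rooted*, or *spanning* according as it contains two, one, or none of the segment's endpoints. A rooted piece runs from its *root* on the cell's boundary to its *tip* inside the cell, and so points either east or west.

The difficulty is that a rooted piece may be cut again and again, ever closer to its tip. We prevent this by protecting one of the two directions in each cell.

**Lemma 4.** *Let a cell $C$ contain at least one piece and no spanning piece, and declare either east or west protected. There is a finite sequence of cuts inside $C$, called a round, with these properties.*

*(a) Some segment endpoint in $C$ comes to lie on a cut.*

*(b) Each loose piece meets at most 11 cuts.*

*(c) Each rooted piece that meets a cut is either finished or trimmed. A finished piece meets at most two cuts, and its tip lies on one of them. A trimmed piece meets one cut and points in the unprotected direction. Its tip ends up in a cell disjoint from all rooted pieces of $C$ that point in the protected direction.*

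The proof is given in Appendix B.

*Proof of Proposition 2.* Protect east in the initial cell, and perform rounds while pieces remain. New cells inherit the protected direction, except that a cell containing a tip trimmed in that round reverses it. After each round, remove every spanning piece by a line cut along it. Such a cut meets no other segment. The process ends, by (a).

Immediately after a piece is trimmed, the piece containing its tip points in the protected direction. By (c), later reversals occur only in cells disjoint from it. Each endpoint is therefore involved in at most one trimming and one finishing.

A segment meets at most 11 cuts in the first round that touches it, after which it is no longer loose. It meets at most three more round cuts for each endpoint, making 17 in all. Each of these increases its number of pieces by at most two. Hence at most $1+2\cdot17=35$ further line cuts remove its spanning pieces. □

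### 4.2 From Cuts to Payments

**Proposition 3.** *For every $n$, $L(n,3)\le258$.*

*Proof.* Suppose first that the segments are in general position, and use the cuts of Proposition 2.

Lemma 3, applied to a pair $(0,h)$, splits a set into its parts with $h\le0$ and $h>0$. Two such splits divide a cell into a line cut and its two open sides.

For a fork at $v$ with counterclockwise directions $d_1,d_2,d_3$, choose $a_i>0$ with $\sum_i a_id_i=0$. There are then affine functions satisfying, cyclically,

$$g_i(z)-g_{i-1}(z)=a_i\det(d_i,z-v).$$

The function $g_i$ is maximal exactly on the closed sector between $d_i$ and $d_{i+1}$. Apply Lemma 3 to these functions, and then remove the boundary rays by half-plane splits. This divides the cell into the three open sectors and three collinear subsets of the fork.

By Lemma 1, a collinear set costs one level for each segment meeting it. The final cells cost nothing. Each segment therefore needs at most $3\cdot17+35=86$ levels.

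Now consider arbitrary disjoint segments $P_x$. Choose disjoint open convex neighborhoods $N_x$, and in each a triangle containing $P_x$ in its interior. Extend its sides slightly within $N_x$, as in Example 1. Every ray starting in $P_x$ crosses one of these three segments transversally at an interior point. By compactness, this property survives small changes of their endpoints. We may thus make all $3n$ segments disjoint and put them in general position. Call the three segments in $N_x$ the *fence* of $x$.

Take a truthful menu for the $3n$ fence segments, with at most 86 levels each. Discard the items that are optimal nowhere on the fences, and label each remaining item by the answer whose fence it serves.

Suppose an item labeled $y\ne x$ is optimal at a point of $P_x$. It is also optimal at a point of the fence of $y$, and hence on the segment joining the two points. That segment leaves $N_x$, so it crosses the fence of $x$. This contradicts truthfulness on the fences. The menu is therefore truthful, with at most $3\cdot86=258$ levels per answer. □

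For Dana's pump, then, the confidence scale need not grow with the number of faults.

### 4.3 A Consequence for Triangulations

**Proposition 4.** *Given finitely many disjoint plane segments of positive length, not all collinear, one can add at most 257 points to each so that every resulting subsegment is an edge of one weighted Delaunay triangulation of the endpoints and added points.*

*Proof.* Let $F$ be the maximum of the items in the menu of Proposition 3. Add the breakpoints of $F$ along each segment, and lift every point $z$ to height $F(z)$.

On each subsegment, $F$ equals one item. That item is strictly below $F$ on the rest of its own segment, by convexity, and on all other segments, by truthfulness. Its graph thus supports the lifted points at exactly the two ends of the subsegment. The resulting edges of the lower hull survive a small generic perturbation of the heights. □

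## 5 Verifiers with Four or More Outcomes

One more outcome makes Proposition 1 tight up to a constant factor.

**Proposition 5.** *For every $m\ge4$ there is a problem with $n$ disjoint belief segments for which every truthful menu has at least $n+\lfloor n/4\rfloor^2$ items.*

*Proof.* It suffices to work in $\mathbb R^3$. Put $k=\lfloor n/4\rfloor$, and for $1\le i,j\le2k$ define

$$R_i=\{(i,s,is):0\le s\le2k+1\},\qquad B_j=\{(s,j,js+\epsilon):0\le s\le2k+1\}.$$

These are disjoint for $\epsilon>0$. Assign distinct points elsewhere to any remaining answers.

For $1\le a,b\le k$, block $(a,b)$ consists of four subsegments, which we call windows. Two are the parts of $R_{2a-1},R_{2a}$ with $s\in[2b-\frac54,2b+\frac14]$. The other two are the parts of $B_{2b-1},B_{2b}$ with $s\in[2a-\frac54,2a+\frac14]$. All the windows are disjoint.

We claim that, for small $\epsilon$, no truthful menu has a single item optimal throughout each of the four windows of a block. Otherwise, Lemma 2 gives functions $u_i$ for the two limiting $R$-windows and $w_j$ for the two limiting $B$-windows, not all equal.

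At $\epsilon=0$, the windows on $R_i$ and $B_j$ cross at an interior point of both. The difference $u_i-w_j$ is nonnegative on one and nonpositive on the other, so it vanishes on both lines. It is therefore a multiple of

$$T_{ij}(z)=z_3-jz_1-iz_2+ij .$$

Since $T_{ij}(i',j',i'j')=(i'-i)(j'-j)$, each $T_{ij}$ is nonzero at the opposite crossing of the block and zero at the other three. The four functions $T_{ij}$ are thus linearly independent. But the alternating sum of the four differences $u_i-w_j$ is zero. All four must vanish, which proves the claim.

Fix an $\epsilon$ that works for all $k^2$ blocks. Along some window of each block, the maximal expected payment has a breakpoint. A segment with $r$ levels has at most $r-1$ breakpoints, so there are at least $n+k^2$ items. □

## 6 Conclusions

When different answers induce different beliefs, the worst-case confidence scale has one level for two outcomes, a bounded number for three, and linearly many in the number of answers for four or more. The middle case is possible because payment schemes can implement three-way cuts.

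We have not optimized the constant, and the true value of $\sup_nL(n,3)$, between 2 and 258, remains open. Our construction also gives no bound on the size of payments relative to the strength of incentives. It would be interesting to know how many levels are needed when that ratio is limited.

## A Separating a Cell Along a Trail

In both appendices, the segments are disjoint and in general position.

Let $S$ be a family of rooted pieces in a cell $Q$. Extend $s\in S$ beyond its tip until it first meets another member of $S$ or $\partial Q$. The segment from the root of $s$ to this point is its *reach*. Call $s$ *free* if its reach ends on $\partial Q$. We repeatedly use the following fact:

$$\text{A reach meets another member of }S\text{ only at its end.}\tag{R}$$

The *trail* from $s_1\in S$ starts at its root $z_0$ and follows its reach to the end $z_1$. If $z_1$ lies on $s_2\in S$, the trail continues along the reach of $s_2$ to its end $z_2$, and so on. We call $[z_{i-1},z_i]$ *link* $i$.

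A trail either is simple and ends on $\partial Q$, or revisits a point. In the second case, the simple closed polygon completed at the first revisit is a *loop*.

**Lemma 5.** *Suppose $S$ has no loops, and let the trail from $s_1$ end at $z_k\in\partial Q$. There is a sequence of cuts inside $Q$ such that:*

*(i) a member of $S$ that meets a cut is contained in that cut;*

*(ii) every piece not in $S$ meets at most seven cuts;*

*(iii) the cuts contain $s_1$ and, apart from its two ends, a path from $z_0$ to $z_k$.*

*Proof.* Cutting along the reaches of $s_k,\dots,s_1$ would give (i) and (iii), but a zigzagging trail can cross another piece many times. We use forks to skip over such zigzags.

**How a piece crosses the trail.** For $i\ge2$, the *stem* of $s_i$ is the part from its root to $z_{i-1}$. By (R), the reaches of $s_1,\dots,s_k$ form a tree, with each stem on one side of the trail. They divide $Q$ into convex *faces*, namely the cells that cutting along $s_k,\dots,s_1$ would produce. Each face borders an interval of links, the highest of which we call its *last link*. Call link $i$ an *inflection* if the stems at its two ends lie on opposite sides of the trail.

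A piece $\tau\notin S$ meets no stem, so it changes face only by crossing links. Suppose it crosses links $a,b,c$ consecutively. Links $a,b$ border a common face on one side of the trail, so all stems between them lie on the other side. For links $b,c$ the sides are reversed. Hence $b$ lies strictly between $a$ and $c$, and it is an inflection.

The crossed links can therefore be listed along $\tau$ as $i_1<\dots<i_r$. Put $J(\tau)=\{i_2,\dots,i_{r-1}\}$. For each $b\in J(\tau)$, the face that $\tau$ traverses just before link $b$ has last link $b$.

**A fork at a crossing.** Let $\sigma\notin S$ and $b\in J(\sigma)$. Let $v$ be the point where $\sigma$ crosses link $b$, and let $f$ be the face it traverses just before $v$. The piece $\sigma$ splits $f$ into two parts. Let $f'$ be the part with $z_b$ on its boundary. Its closure contains the root of $s_{b+1}$, so it meets $\partial Q$.

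We find a point $w\in\partial Q$ such that the open segment $vw$ lies in $f'$ and avoids $S$. Start with $D=f'$. Every member of $S$ that meets $D$ lies in $D$. If there is one, follow its trail until it reaches $\partial D$, as it must since there are no loops. The current piece then gives a chord of $D$ that starts at its root and meets no other member of $S$. This chord avoids $v$ by general position.

Replace $D$ by the side of the chord whose closure contains $v$. Its closure still meets $\partial Q$, at that root. These splits only serve to find $w$, and are not made as cuts. When $D$ avoids $S$, take $w\in\overline D\cap\partial Q$. The two sides of $D$ at its vertex $v$ lie inside $Q$, so $w$ is on neither. The open segment $vw$ therefore lies in $D$.

Consider three directions from $v$: back along the reach of $s_b$, toward $w$, and forward along $\sigma$ out of $f$. The reverse of the third lies strictly between the first two, which form an angle less than $\pi$. These directions thus define a fork. We call $vw$ its *leg*.

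**The cuts.** Each cut receives an index $i$ and contains $s_i$. Begin with the line cut along the reach of $s_k$. Suppose the latest index is $c>1$.

- If some $\sigma\notin S$ has $c\in J(\sigma)$ and $\min J(\sigma)<c$, choose such a $\sigma$ minimizing $b=\min J(\sigma)$. Make the fork just described, with index $b$. Its edge along $\sigma$ stops at the first earlier cut.
- Otherwise, make the line cut along the reach of $s_{c-1}$, with index $c-1$.

These are valid cuts. Earlier cuts lie in reaches of index at least $c$ and in faces whose last link is at least $c$. They therefore obstruct neither the new reach nor the new leg. A new line cut ends on $s_c$, which lies in cut $c$.

The edge along $\sigma$ meets an earlier cut no later than at link $c$. This is clear if cut $c$ is a line cut. If it is a fork, its leg separates the uncut part of link $c$ from the earlier link through which $\sigma$ enters that face.

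Each new cut thus touches an earlier one inside $Q$. The process ends with index 1, which gives (iii). Property (i) follows from (R) and the choice of legs.

For (ii), cut $i$ can meet $\tau\notin S$ only if $\tau$ crosses link $i$ or visits a face with last link $i$. Outside $J(\tau)$ there are at most five such indices: $i_1$, $i_r$, and the last links of the faces before $i_1$, before $i_r$, and after $i_r$. At most two indices in $J(\tau)$ are used, because once one is used, the next index is at most $\min J(\tau)$. □

## B Constructing a Round

We prove Lemma 4. Let $S$ consist of all rooted pieces of $C$. If $S$ is empty, make one line cut along a loose piece. If some member of $S$ is free, cut along its reach. In either case, (a)–(c) hold.

Otherwise, every trail has a loop. After a reflection, assume east is protected. Among the finitely many loops, choose one whose easternmost point is as far west as possible. After reflecting in a horizontal line if necessary, assume it runs counterclockwise.

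**1. The shape of the loop.** Its edges lie on the reaches of distinct pieces $b_1,\dots,b_k$, which we call *blades* and index cyclically. The edge of $b_i$ runs from $v_{i-1}$ to $v_i$. Its *stem* is the part of its reach from the root to $v_{i-1}$. Each blade lies in the union of its stem and its edge.

Every edge ends on the next blade, with at most one exception: the loop may close where two links cross beyond both tips. Hence all stems but at most one lie within their blades. The exceptional stem consists of its blade and a part of the trail traversed before the loop began.

By (R), the stems are disjoint and meet the loop only at their own vertices. Members of $S$ other than blades meet neither the loop nor the stems.

Each stem starts on $\partial C$, so it lies outside the loop. It is also the backward extension of the edge leaving its vertex. All interior angles are therefore less than $\pi$, and the loop bounds a closed convex polygon $K$. The stems divide $C\setminus K$ into convex sectors

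$$W_i=C\cap\{\text{right of the line of }b_i\}\cap\{\text{left of the line of }b_{i+1}\},$$

where lines are directed from root to tip.

**2. Tangent rays.** For an angle $\theta$, measured counterclockwise from east, take the supporting line of $K$ with direction $\theta$ and with $K$ on its left. Let $T(\theta)$ be the open ray of this line after its last contact with $K$. These rays partition the exterior of $K$, and define a continuous angle function there, modulo $2\pi$. Let $e(\theta)=T(\theta)\cap\partial C$.

The *outer part* of a blade is its stem. The outer part of any other member of $S$ is its reach, stopped at the first contact with $K$ or a stem. In both cases we omit a final point lying on $K$.

By general position, an outer part meets each $T(\theta)$ at most once, so the angle is strictly monotone along it. Call it, and its piece, *rising* if the angle increases from the root, and *falling* otherwise. Rising parts cross the rays from right to left. All stems are rising. Call $\theta$ *blocked* if $T(\theta)$ meets a falling outer part.

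*Claim. If a rising piece $s$ has root $e(\theta)$ and $\theta$ is blocked, then $s$ is not a blade, and every tangent ray meeting $s$ has a blocked angle.*

Let a falling outer part with root $r$ meet $T(\theta)$ at $y$. Roots are distinct and no piece is free, so $y\in C$. Consider the region bounded by $[r,y]$, $[y,e(\theta)]$ and $\partial C$ that lies beyond $[r,y]$ along the tangent rays. All its points have blocked angles, and its closure avoids $K$.

The outer part of $s$ starts into this region and cannot return to $T(\theta)$. A stem cannot cross $[r,y)$, by the definition of outer parts, so $s$ is not a blade. The piece $s$ cannot cross $[r,y)$ either, by (R). It therefore stays in the region, which proves the claim.

**3. A ray that meets no protected piece.** Let $\theta_1\in(\pi/2,3\pi/2)$ be the direction of the edge entering the westernmost vertex of $K$. The next blade, $b^*$, points east. Its stem lies west of that vertex, so it avoids $T(\pi/2)$. The angle along this stem increases to $\theta_1$. Its root therefore has an angle in $(\pi/2,\theta_1)$, which is unblocked by the claim.

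We may thus let $\theta^*$ be the least unblocked angle in $(\pi/2,\theta_1)$ for which $e(\theta^*)$ is the root of a rising, east-pointing piece. Put $\lambda=T(\theta^*)\cap C$.

Every member of $S$ meeting $\lambda$ is rising, since $\theta^*$ is unblocked. Suppose one of them points east. Its outer part cannot meet $T(\pi/2)$, because an east-pointing line crosses that northward ray from left to right. So its root has an angle in $(\pi/2,\theta^*)$. This angle is blocked, by minimality, and the claim then makes $\theta^*$ blocked, a contradiction.

Hence every member of $S$ that meets $\lambda$ points west and passes from the right of $\lambda$ toward its left.

**4. Cutting out the loop.** Let $\lambda$ start at $v_j$. Make the fork at $v_j$ whose edges are $\lambda$, the stem of $b_{j+1}$, and the segment back to the root of $b_j$. This is a fork when $\theta^*$ lies strictly between the directions of $b_j$ and $b_{j+1}$. If $\theta^*$ equals the direction of $b_j$, make the line cut along $b_j$ instead. Call this the *first cut*.

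Next make line cuts along $b_{j-1},b_{j-2},\dots,b_{j+1}$, in that order, each in the cell containing the interior of $K$. The cut along $b_i$ is stopped at $v_i$ by the preceding cut, so it lies in the stem and edge of $b_i$. The cuts now cover $\partial K$ and all parts of stems inside the cell that contained the interior of $K$ after the first cut. Every blade is untouched or finished.

The segment $\lambda$ passes through consecutive sectors $W_{j+1},\dots,W_l$. It does not cross the stem of $b^*$, whose angles are at least $\theta^*$, with equality possible only at the root. Thus $b_l$ points west, with direction in $(\theta^*,\theta_1]$.

In each of these sectors, the part to the left of $\lambda$ is now a cell. A non-blade member of $S$ that crosses $\lambda$ has its tip in one of these cells. In every sector but the last, the cell is a triangle whose closure lies inside $C$. All members of $S$ meeting that triangle enter through $\lambda$, and hence point west.

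**5. The last sector.** Let $Q$ be the part of $W_l$ to the left of $\lambda$. Its boundary consists of a part of $\lambda$, an arc of $\partial C$ starting at $e(\theta^*)$ (possibly a single point), and sides on the lines of $b_{l+1}$ and $b_l$.

Let $S_Q$ consist of the nonempty intersections of members of $S$ with $Q$. Each is rooted on $\lambda$ or on $\partial C$. If none is rooted on $\lambda$, the round ends.

The cell $Q$ lies in the angle between the forward directions of $\lambda$ and $b_l$, with apex on the closure of $\lambda$. Both directions point west, so $Q$ lies strictly west of the easternmost point of $K$. A loop of $S_Q$ would also be a loop of $S$, contrary to our choice. Hence $S_Q$ has no loops.

Apply Lemma 5 to $S_Q$, starting from the piece rooted on $\lambda$ nearest to $e(\theta^*)$. Its trail cannot end on $\partial C$, since no member of $S$ is free. It cannot end on $\lambda$, since an outer part arriving there from the left would be falling. So it ends on one of the other two sides.

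The path in Lemma 5(iii) therefore separates the remaining roots on $\lambda$ from the arc of $\partial C$. By Lemma 5(i), no resulting cell contains both a member of $S_Q$ rooted on $\lambda$ and one rooted on $\partial C$.

**6. Verifying the round.** The tip of $b_j$ lies on the first cut, which gives (a).

A loose piece of $C$ may meet the first cut. It meets at most three of the cuts along the other blades, since it meets $\partial K$ at most twice, the exceptional stem at most once, and no other stem. It meets at most seven cuts from Lemma 5. This gives (b).

A member of $S$ meets at most the first cut and one later cut, and any later cut that meets it contains its tip. If it is met but not finished, it is a non-blade crossing $\lambda$. By step 3 it points west. By steps 4 and 5, its tip lies in a cell that meets no east-pointing member of $S$. This gives (c). □
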